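# An Asymptotically Sharp Window Length Threshold for Convolutive Bounded Component Analysis

Claude

*Autonomous unpublished manuscript*

***Abstract*—Deterministic convolutive Bounded Component Analysis (BCA) separates bounded, possibly dependent and non-stationary sources by maximizing the covariance determinant of $K$ stacked output samples relative to the output ranges. The existing analysis asserts that the global maxima are the perfect separators once $K$ reaches the length $P$ of the overall channel. This article shows that, for $P\ge2$, the assertion fails for every $K$, even with two independent white sources, and determines how long the window must be. We keep the noiseless model and the vertex assumption of that analysis. Let $\kappa>1$ bound the condition number of the stacked sample covariance of the range-normalized sources. For real channels whose convolution matrix has full column rank, the worst-case threshold is $(P-1)(\kappa-1)/(2\sqrt\kappa)+O(1+P/\sqrt\kappa)$, and a window of this length serves any number of sources. For general equalizable channels and $\kappa\ge2$, the worst-case threshold has order $P(\sqrt\kappa+\eta^{-1}\log\kappa)$, where $\eta$ is an equalization margin. Finally, if the vertex assumption holds for longer blocks, reweighting the samples makes $K=P$ sufficient for every $\kappa$.**

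***Index Terms*—Bounded Component Analysis, Convolutive Blind Source Separation, Non-Stationary Sources, Block Toeplitz Matrices, Determinant Inequalities.**

## I. INTRODUCTION

Blind Source Separation (BSS) is the problem of recovering signals from their mixtures without knowing the mixing system [1]. Its classical solution relies on the independence of the sources. For bounded sources, Pham [2] showed that the output ranges yield a separation criterion. Cruces [3] then replaced independence by a product structure on the source support, which gave rise to Bounded Component Analysis (BCA).

Erdogan [4] proposed to maximize the volume of the principal hyper-ellipsoid of the outputs relative to that of their bounding hyper-rectangle. For instantaneous mixtures, the stationary points of this criterion are characterized in [5], and its sample requirements are relaxed in [6], [7]. These results hold for correlated sources for a simple reason. The overall system $\mathbf G$ is square, so the source covariance factors out of $\det(\mathbf G\mathbf R\mathbf G^T)$.

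Inan and Erdogan gave two convolutive extensions. The first [8] assumes stationarity and uses the output power spectral density. The second [9] allows non-stationary sources and uses the sample covariance of a window of $K$ consecutive outputs. Related criteria for sparse sources appear in [10]. Theorem 3 of [9] states that the global maxima are exactly the perfect separators whenever $K\ge P$, where $P$ is the length of the overall channel.

However, $K$ output samples depend on $K+P-1$ source samples. The overall system matrix is therefore rectangular, and the source covariance no longer factors out. The proof in [9] completes this matrix to a square one, but the resulting upper bound [9, eq. (22)] depends, through the completion, on the separator being tested. Attaining that bound does not establish optimality.

This leads to the question of the present article: *how long must the window be before the source statistics can no longer move the optimum away from separation?* We are not aware of an earlier treatment. The contributions, all for noiseless mixtures under the vertex assumption of [9], are as follows:

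1. The article proves a finite-window separation theorem with a linear stability bound. It covers all equalizable channels and all source records with a nonsingular stacked covariance.
2. It gives counterexamples to Theorem 3 of [9]. For channels of full column rank, they determine the worst-case window length to within one sample when $\kappa\ge(120P)^2$.
3. It proves a Hadamard-type determinant inequality, which yields the sharp constant without any dependence on the number of sources.
4. Under a vertex assumption on longer blocks, it gives a reweighted criterion for which $K=P$ suffices.

Section II fixes the setup. Section III determines the window length, and Section IV treats the reweighted criterion. Section V contains examples, and Section VI concludes. The proofs are in the Appendix.

*Notation:* See Table I. Logarithms are natural unless a base is shown.

| Notation | Meaning |
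|---|---|
| $\tilde{\mathbf a}_K(k)$ | The stack of $\mathbf a(k),\dots,\mathbf a(k-K+1)$ |
| $\Gamma_K(\mathbf A)$ | Block Toeplitz matrix whose $K$ block rows are the successive shifts of $[\mathbf A(0)\ \mathbf A(1)\ \cdots]$ |
| $\mathbf R_S$ | Principal submatrix of $\mathbf R$ on the index set $S$ |
| $\lVert\mathbf A\rVert_1$ | Sum of the absolute values of all entries |
| $h(x)$ | $\operatorname{arcsinh}x=\log(x+\sqrt{1+x^2})$ |

TABLE I. Notation.

*Indexing:* $j$ refers to sources, $m$ to outputs, $t$ to lags and $k$ to samples.

## II. CONVOLUTIVE BCA SETUP

We use the model of [9], with real signals except in Section III-D.

- There are $p$ sources with samples $\mathbf s(k)$, $2-L\le k\le N$. Offsets affect neither covariances nor ranges, and scalings can be absorbed in the channel. We therefore take the bounding box of the samples to be $[-\frac12,\frac12]^p$.
- The mixtures and the separator outputs are
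$$\mathbf y(k)=\sum_{t=0}^{L-1}\mathbf H(t)\mathbf s(k-t)\in\mathbb R^q,\qquad \mathbf o(k)=\sum_{t=0}^{M-1}\mathbf W(t)\mathbf y(k-t)\in\mathbb R^p.$$
- The overall channel has length $P=L+M-1$ and order $D=P-1\ge1$. Thus $\mathbf o(k)=\mathbf G\tilde{\mathbf s}_P(k)$ for $M\le k\le N$. The entries of the $m$-th row $\mathbf g_m$ of $\mathbf G$ are indexed by *taps* $(j,t)$, with $1\le j\le p$ and $0\le t\le D$.
- $\mathbf G$ is *feasible* if its rows are nonzero and lie in the row space $\mathcal V$ of $\Gamma_M(\mathbf H)$. It is *normalized* if $\|\mathbf g_m\|_1=1$ for all $m$. It is a *perfect separator* if each row has exactly one nonzero tap and these taps belong to different sources.

**Assumption (A1)** [9]: The vectors $\tilde{\mathbf s}_P(k)$, $M\le k\le N$, include all vertices of $[-\frac12,\frac12]^{pP}$.

Under (A1), the range of the $m$-th output is $\hat{\mathcal R}(o_m)=\|\mathbf g_m\|_1$. Let $\mathbf R$ be the sample covariance of $\tilde{\mathbf s}_{K+D}(k)$, $M+K-1\le k\le N$. The criterion $J_{s1}$ of [9] is

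$$J_K(\mathbf G)=\frac{(\det\hat{\mathbf R}_{\tilde{\mathbf o}_K})^{1/2K}}{\prod_m\hat{\mathcal R}(o_m)}
=\frac{\det\big(\Gamma_K(\mathbf G)\,\mathbf R\,\Gamma_K(\mathbf G)^T\big)^{1/2K}}{\prod_m\|\mathbf g_m\|_1}.\tag{1}$$

It is invariant under row scalings. A perfect separator that delays source $j$ by $d_j$ has the value $(\det\mathbf R_{S(\mathbf d)})^{1/2K}$, where

$$S(\mathbf d)=\{(j,t):d_j\le t<d_j+K\}.$$

Two parameters govern the results.

- *Source conditioning.* We write $\kappa$ for an upper bound on the condition number of $\mathbf R\succ0$, and set
$$\beta=\frac{\kappa-1}{2\sqrt\kappa},\qquad\text{so that}\qquad h(\beta)=\tfrac12\log\kappa .$$
No Toeplitz or independence structure is assumed. The size of $\mathbf R$ grows with $K$, and $\kappa$ refers to the window in use. For ergodic sources with spectral density between $a\mathbf I$ and $b\mathbf I$, the limit of $\mathbf R$ as $N\to\infty$ has condition number at most $b/a$ for every $K$.

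- *Channel margin.* A tap is *reachable* if its standard basis vector lies in $\mathcal V$. The channel is *equalizable* if every source has a reachable tap. It is *full* if all taps are reachable, that is, if $\Gamma_M(\mathbf H)$ has full column rank. The *margin* $\eta$ is the largest number in $(0,\frac12]$ such that
$$|g(j,t)|\le(1-\eta)\|\mathbf g\|_1\quad\text{for all }\mathbf g\in\mathcal V\text{ and all unreachable }(j,t).$$
It exists by compactness, and it equals $\frac12$ for full channels.

## III. WINDOW LENGTH FOR PERFECT SEPARATION

We first give a sufficient window length, then the lower bounds, and finally some extensions.

### A. Sufficient Condition

Let a small amount $\epsilon$ of interference leak into one output of a perfect separator. The larger range lowers $K\log J_K$ by about $K\epsilon$. At the ends of the window, however, the leak brings in up to $D$ new source samples, each of which can raise $K\log J_K$ by about $\beta\epsilon$. This suggests the threshold $K=D\beta$. The following theorem shows that a slightly longer window also excludes all competitors far from separation. Define

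$$\tau=\max\Big\{1+3\log_2\kappa,\ \min\Big(3\beta,\ \beta+\frac{60}{\beta}\Big)\Big\},\tag{2}$$

with $\tau=1$ at $\kappa=1$. We always have $\tau\le\beta+18$, and $\tau=\beta+60/\beta$ for $\kappa\ge10^4$ (Appendix D).

**Theorem 1:** Assume (A1), let the channel be equalizable with margin $\eta$, and let $\mathbf R\succ0$ have condition number at most $\kappa$. Put

$$K_0=\begin{cases}D\tau&\text{for a full channel},\\[1mm] D\Big(\tau+\dfrac{\log\kappa}{2\eta(1-\eta)}\Big)&\text{otherwise.}\end{cases}$$

(a) If $K>K_0$, then for every feasible normalized $\mathbf G$ there is a feasible normalized perfect separator $\mathbf G^\circ$ with

$$J_K(\mathbf G)\le J_K(\mathbf G^\circ)\exp\Big(-\frac\eta3\Big(1-\frac{K_0}{K}\Big)\|\mathbf G-\mathbf G^\circ\|_1\Big).\tag{3}$$

Hence the global maxima of $J_K$ are exactly the feasible perfect separators with the largest value of $\det\mathbf R_{S(\mathbf d)}$.

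(b) If $K>D\beta$, then every normalized perfect separator is a strict local maximum of $J_K$ among normalized matrices.

*Proof:* See Appendices A and B.

At $\kappa=1$, part (a) reduces to the condition $K\ge P$ of [9].

### B. Necessary Conditions

Fix a channel, $K$ and $\kappa$. We say that $J_K$ *fails* if there is a finite-alphabet source sequence, i.i.d. in time, for which the following hold almost surely for all large $N$:

- (A1) is satisfied;
- $\mathbf R\succ0$ has condition number at most $\kappa$;
- no global maximum of $J_K$ is a perfect separator.

**Theorem 2:** Let $p=2$ and $\kappa>1$.

(a) On every full channel, $J_K$ fails if $K\le D\max\{1,\beta\}$. If $D\le K<D\beta$, the sources can be chosen so that, in addition, some perfect separator is not a local maximum.

(b) On every full channel, $J_K$ fails with mutually independent sources if $K\le D\max\{1,\,0.4\sqrt\kappa\}$.

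(c) For every $P\ge2$ and $\eta\in(0,\frac12]$, there is an equalizable channel of overall length $P$ and margin $\eta$ on which $J_K$ fails if
$$D\le K<D\,\frac{(1-\eta)\log(1+\beta^2)}{2\eta}.$$

*Proof:* See Appendix C.

Thus no window chosen from $P$ alone works for all sources. By (b), assuming independence and stationarity can reduce the requirement for large $\kappa$ by at most about 20%.

### C. The Threshold

Let $K^\star(P,\kappa)$ be the least integer such that, for all $K\ge K^\star$, every global maximum of $J_K$ is a perfect separator. This is required for all $p$, all full channels of overall length $P$, and all records satisfying (A1) with condition number at most $\kappa$. Define $K^\star(P,\kappa,\eta)$ in the same way over the equalizable channels of margin at least $\eta$.

**Corollary 1:** For $P\ge2$ and $\kappa>1$,

$$\lfloor D\max\{1,\beta\}\rfloor+1\ \le\ K^\star(P,\kappa)\ \le\ \lfloor D\tau\rfloor+1.\tag{4}$$

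In particular, $K^\star(P,\kappa)=D\beta+O(1+P/\sqrt\kappa)$. For $\kappa\ge(120P)^2$,

$$K^\star(P,\kappa)-\Big\lfloor (P-1)\frac{\kappa-1}{2\sqrt\kappa}\Big\rfloor\in\{1,2\}.$$

For $\kappa\ge2$, we have $K^\star(P,\kappa,\eta)=\Theta\big(P(\sqrt\kappa+\eta^{-1}\log\kappa)\big)$. All implied constants are absolute.

*Proof:* See Appendix D.

### D. Extension to Other Criteria and to Complex Signals

The criteria $J_{s2,r}$ of [9], with $1\le r\le\infty$, equal $J_K$ multiplied by $\prod_m\hat{\mathcal R}(o_m)/\|\hat{\mathcal R}(\mathbf o)\|_r^p$. This factor is largest exactly when all ranges are equal, and $J_K$ is invariant under row scalings. Their global maxima are therefore the global maxima of $J_K$ with equal ranges, and Corollary 1 applies to them unchanged.

For complex signals, the criterion $J_{cs1}$ of [9] is (1) applied to the $2p$ real and imaginary parts. We read (A1), $\mathbf R$, $\eta$ and $\|\cdot\|_1$ in this real representation.

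**Corollary 2:** If the real and imaginary parts of each source have equal ranges, then Theorem 1(a) holds for $J_{cs1}$, with perfect separators restricted to those whose nonzero taps are real or purely imaginary.

*Proof:* See Appendix E.

## IV. SEPARATION WITH A SHORT WINDOW

The dependence on $\kappa$ comes from giving all samples the same weight. For a probability vector $\mathbf w$ on the samples, let $\hat{\mathbf R}^{\mathbf w}_{\tilde{\mathbf o}_K}$ be the weighted covariance about the weighted mean. Define

$$J_K^{\mathrm{rw}}(\mathbf G)=\max_{\mathbf w}\frac{(\det\hat{\mathbf R}^{\mathbf w}_{\tilde{\mathbf o}_K})^{1/2K}}{\prod_m\hat{\mathcal R}(o_m)}.\tag{5}$$

The inner problem is a D-optimal design problem. By the duality in [11], it replaces the principal hyper-ellipsoid by the minimum volume covering ellipsoid. That ellipsoid has been used to remove ill-conditioning in nonnegative matrix factorization [12].

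**Assumption (A2):** The vectors $\tilde{\mathbf s}_{K+D}(k)$, $M+K-1\le k\le N$, include all vertices of $[-\frac12,\frac12]^{p(K+D)}$.

**Theorem 3:** Assume (A2), let the channel be equalizable, and let $K\ge P$. The maximum of $J_K^{\mathrm{rw}}$ is $2^{-p}$, and it is attained exactly by the feasible perfect separators.

*Proof:* See Appendix F.

Assumption (A2) is stronger than (A1). However, all the counterexamples of Theorem 2 satisfy it for large $N$, so the improvement is due to the reweighting.

## V. EXAMPLES

### A. Failure with Independent Sources

Take any full channel and two independent i.i.d. sources with equal ranges and variance ratio $\sigma_1^2/\sigma_2^2=v$. Consider the outputs

$$o_1(k)=s_1(k),\qquad o_2(k)=s_2(k-D)+\alpha s_1(k-D).$$

For $K\ge D$, equation (14) of Appendix C shows that the ratio of their criterion value to that of any perfect separator tends to $(1+v\alpha^2)^{D/2K}/(1+\alpha)$ as $N\to\infty$.

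- Let $s_1$ be BPSK, and let $s_2\in\{0,\pm1\}$ be symmetric and nonzero with probability $1/16$. For $K=P=2$ and $\alpha=1$, the ratio is $17^{1/4}/2>1$.
- Let $s_1$ be BPSK and $s_2$ be 4-PAM, so that $v=9/5$. For $K=P=13$ and $\alpha=10$, the 26th power of the ratio is $181^{12}/121^{13}\approx1.037>1$.

In both cases the hypotheses of [9, Theorem 3] hold for large $N$, yet a mixture scores higher than every perfect separator.

### B. Size of the Threshold

Table II evaluates (4) for $P=12$, which corresponds to the channel of order 5 and the separator of order 6 used in [9].

| $\kappa$ | $10$ | $10^2$ | $10^4$ | $10^6$ |
|---|---|---|---|---|
| Lower bound on $K^\star$ | 16 | 55 | 550 | 5500 |
| Upper bound on $K^\star$ | 121 | 231 | 564 | 5502 |

TABLE II. Worst-case window length for full channels with $P=12$.

## VI. CONCLUSION

The window length in deterministic convolutive BCA depends on the conditioning of the sources as well as on the channel order. In the noiseless setting under (A1), the worst-case requirement for full channels is asymptotically $(P-1)\sqrt\kappa/2$. For large $\kappa$, essentially the same length governs local and global optimality. Under (A2), reweighting the samples removes the dependence on $\kappa$. The bounds leave a constant factor open for moderate $\kappa$, and they do not address noise or the convergence of iterative algorithms.

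## APPENDIX

### A. A Determinant Inequality

In this subsection, $\mathbf R\succ0$ is any matrix with condition number at most $\kappa$. For a subspace $V$, let $\Delta(V)$ be the determinant of the quadratic form $\mathbf R$ in an orthonormal basis of $V$. The planar estimate in the first lemma is of Wielandt type; see [13], [14].

**Lemma 1:** If the $n$-dimensional subspaces $U$ and $V$ have principal angles $\theta_1,\dots,\theta_n$, then
$$\tfrac12\log\Delta(V)-\tfrac12\log\Delta(U)\le\sum_i h(\beta\sin\theta_i).$$

*Proof:* Scale $\mathbf R$ so that $\mathbf I\preceq\mathbf R\preceq\kappa\mathbf I$. Choose orthonormal bases $\{\mathbf u_i\}$ of $U$ and $\{\mathbf v_i\}$ of $V$ with $\mathbf u_i^T\mathbf v_j=\delta_{ij}\cos\theta_i$. Replace the $\mathbf u_i$ by the $\mathbf v_i$ one at a time. Every intermediate family is orthonormal.

At step $i$, let $Z$ be the span of the other $n-1$ vectors. By the Schur complement formula, the determinant is multiplied by $\rho(\mathbf v_i)/\rho(\mathbf u_i)$, where
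$$\rho(\mathbf x)=\min_{\mathbf z\in Z}(\mathbf x+\mathbf z)^T\mathbf R(\mathbf x+\mathbf z).$$
On $Z^\perp$, this quadratic form lies between $\|\mathbf x\|_2^2$ and $\kappa\|\mathbf x\|_2^2$.

If $\theta_i=0$, the step changes nothing. Otherwise, choose orthonormal coordinates in the plane of $\mathbf u_i$ and $\mathbf v_i$ in which, up to a positive factor, $\rho(\mathbf x)=x_1^2+cx_2^2$ with $1\le c\le\kappa$. Write $\mathbf u_i=(\cos a,\sin a)$ and $\mathbf v_i=(\cos b,\sin b)$. Then
$$\rho(\mathbf v_i)-\rho(\mathbf u_i)=(c-1)\sin(b-a)\sin(b+a).$$
The Cauchy–Schwarz inequality gives
$$\rho(\mathbf u_i)\rho(\mathbf v_i)=(\cos^2a+c\sin^2a)(c\sin^2b+\cos^2b)\ge c\sin^2(a+b).$$
Therefore
$$\sinh\Big(\tfrac12\log\frac{\rho(\mathbf v_i)}{\rho(\mathbf u_i)}\Big)=\frac{\rho(\mathbf v_i)-\rho(\mathbf u_i)}{2\sqrt{\rho(\mathbf u_i)\rho(\mathbf v_i)}}\le\frac{c-1}{2\sqrt c}\,|\sin(b-a)|\le\beta\sin\theta_i .$$
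Apply $h$ and sum over $i$. ∎

For $a,b\ge0$, define $\psi(a,b)=\beta b+\sqrt{a^2+\beta^2b^2}$. It is nondecreasing in both arguments and satisfies

$$\psi(a,0)=a,\qquad \psi(a,b)\le\sqrt\kappa\,a\ \ (b\le a),\qquad \psi(a,b)=a\,e^{h(\beta b/a)}\ \ (a>0).\tag{6}$$

**Lemma 2:** Let $\mathbf X$ have rows $\mathbf x_1,\dots,\mathbf x_n$, let $S$ be a set of $n$ columns, and let $\mathbf b_i$ be the part of $\mathbf x_i$ outside $S$. Then

$$\det(\mathbf X\mathbf R\mathbf X^T)^{1/2}\le(\det\mathbf R_S)^{1/2}\prod_{i=1}^n\psi\big(\|\mathbf x_i\|_2,\|\mathbf b_i\|_2\big).\tag{7}$$

*Proof:* We may assume that $\mathbf X$ has full row rank. For $a>0$ and $b\ge0$,

$$\frac1\pi\int_0^{\pi/2}\log\Big(a^2+\frac{b^2}{\sin^2\omega}\Big)d\omega=\log\big(b+\sqrt{a^2+b^2}\big).\tag{8}$$

This follows from the classical formula $\int_0^{\pi/2}\log(A^2\sin^2\omega+B^2\cos^2\omega)\,d\omega=\pi\log\frac{A+B}2$, by subtracting the case $(A,B)=(1,0)$ from the case $(A,B)=(\sqrt{a^2+b^2},\,b)$.

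Let $\mathbf C=\mathbf X\mathbf X^T$, and let $\mathbf E$ be the Gram matrix of the $\mathbf b_i$. Let $V$ be the row space of $\mathbf X$, and let $U$ be the coordinate subspace of $S$. Then $\det(\mathbf X\mathbf R\mathbf X^T)=\Delta(V)\det\mathbf C$ and $\Delta(U)=\det\mathbf R_S$. The rows of $\mathbf C^{-1/2}\mathbf X$ form an orthonormal basis of $V$, so the eigenvalues of $\mathbf C^{-1/2}\mathbf E\mathbf C^{-1/2}$ are the numbers $\sin^2\theta_i$. Lemma 1 and (8) give

$$\tfrac12\log\frac{\det(\mathbf X\mathbf R\mathbf X^T)}{\det\mathbf R_S}\le\tfrac12\log\det\mathbf C+\sum_ih(\beta\sin\theta_i)=\frac1\pi\int_0^{\pi/2}\log\det\Big(\mathbf C+\frac{\beta^2}{\sin^2\omega}\mathbf E\Big)d\omega .$$

The matrix under the integral is positive definite. By Hadamard's inequality [13], its determinant is at most the product of its diagonal entries. Applying (8) to each diagonal entry yields (7). ∎

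### B. Proof of Theorem 1

For $0\le\epsilon\le\frac12$, put $\phi(\epsilon)=-\frac12\log\big((1-\epsilon)^2+\epsilon^2\big)$.

**Lemma 3:** The function $\phi$ is increasing. With $u=\phi(\epsilon)$ and $x=\epsilon e^u$,
$$u\ge\epsilon\log2,\qquad u\ge\epsilon(1-\epsilon),\qquad x\le u+3.1u^2,\qquad 2h(\beta x/2)\le\tau u.$$

*Proof:* With $v=1-2\epsilon$, we have $\phi'=2v/(1+v^2)$. Hence $\phi$ is increasing and concave, from $\phi(0)=0$ to $\phi(\frac12)=\frac12\log2<0.35$. This gives the first bound.

The identity $2\epsilon(1-\epsilon)=1-e^{-2u}$ gives the second bound, and also $x=\sinh u/(1-\epsilon)$. Now
$$\sinh u\le u(1+u^2/5)\le u(1+0.07u),\qquad \frac1{1-\epsilon}\le1+2\epsilon\le1+2.9u .$$
Multiplying these and using $u<0.35$ gives the third bound.

For the last bound, we need $\beta x\le2\sinh(\tau u/2)$. If $\tau\ge3\beta$, this follows from $x\le3u$. Otherwise $\tau\ge\beta+60/\beta$, and the arithmetic-geometric mean inequality gives
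$$2\sinh\frac{\tau u}2\ge\beta u+\frac{60u}\beta+\frac{\beta^3u^3}{24}\ge\beta\big(u+\sqrt{10}\,u^2\big)\ge\beta x.\qquad∎$$

To prove part (a), fix a feasible normalized $\mathbf G$. We may assume $J_K(\mathbf G)>0$.

*Step 1: Choice of delays.* Call output $m$ *diffuse* if $\|\mathbf g_m\|_2^2\le\frac12$. Otherwise $\|\mathbf g_m\|_\infty\ge\|\mathbf g_m\|_2^2>\frac12$. The output then has a unique *dominant tap* $(j_m,t_m)$, of modulus $1-\epsilon_m$ with $\epsilon_m<\frac12$.

For each source that carries a dominant tap, choose one of the corresponding outputs as its *leader*, and call the others *followers*. For each leader $m$, set $d_{j_m}=t_m$. For each source without a leader, choose any reachable delay $d_j$. Put $S=S(\mathbf d)$, and define
$$u_m=\phi(\epsilon_m)\ \text{ for leaders},\qquad u_m=\phi(\tfrac12)=\tfrac12\log2\ \text{ for all other outputs}.$$

The rows of $\Gamma_K(\mathbf G)$ are $\boldsymbol\gamma_{m,l}$, $0\le l<K$, where $\boldsymbol\gamma_{m,l}$ has the entry $g_m(j,t)$ in column $(j,t+l)$. Every column with lag in $[D,K-1]$ belongs to $S$. Hence $\boldsymbol\gamma_{m,l}$ is supported in $S$ if $D\le l\le K-1-D$. Call such shifts *inner*. At most $2D$ shifts are not inner.

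*Step 2: Reduction of the followers.* Let $m$ be a follower with leader $m'$, and put $l'=l+t_m-t_{m'}$. For at least $K-D$ shifts $l$, we have $0\le l'<K$. For these shifts, replace $\boldsymbol\gamma_{m,l}$ by its component orthogonal to $\boldsymbol\gamma_{m',l'}$. Do this for all followers, and call the resulting matrix $\mathbf X$. Only multiples of leader rows have been subtracted, so
$$\det(\mathbf X\mathbf R\mathbf X^T)=J_K(\mathbf G)^{2K}.$$

Each replaced row has norm at most $1/\sqrt2$. Indeed, $\boldsymbol\gamma_{m,l}$ and $\boldsymbol\gamma_{m',l'}$ have their dominant entries in the same column $c$. Up to sign, both lie in the polytope $\{\mathbf x:\|\mathbf x\|_1\le1,\ x_c\ge\frac12\}$, whose vertices are $\mathbf e_c$ and $(\mathbf e_c\pm\mathbf e_i)/2$ for $i\ne c$. The area of the parallelogram spanned by two vectors is convex in each of them, and it is at most $\frac12$ for any two vertices. Dividing this area by $\|\boldsymbol\gamma_{m',l'}\|_2>1/\sqrt2$ proves the claim.

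*Step 3: Contribution of each output.* Apply Lemma 2 to $\mathbf X$ and $S$. Let $T_m$ be the sum of $\log\psi$ over the $K$ rows of output $m$. We claim that

$$T_m\le-(K-D\tau)u_m.\tag{9}$$

- *Followers.* At least $K-D$ rows have norm at most $1/\sqrt2$, and the others have norm at most 1. A row is supported in $S$ when both $l$ and $l'$ are inner, which excludes at most $3D$ shifts. By (6),
$$T_m\le-\frac{K-D}2\log2+\frac{3D}2\log\kappa=-\big(K-D(1+3\log_2\kappa)\big)u_m .$$
This implies (9), by (2).

- *Diffuse outputs.* All $K$ rows have norm at most $1/\sqrt2$, and at most $2D$ of them are not supported in $S$. The same bound therefore holds.

- *Leaders.* Each row has norm at most $e^{-u_m}$. The dominant tap never falls outside $S$. Any other tap $(j,t)$ falls outside $S$ for at most $|t-d_j|\le D$ shifts. The parts $\mathbf b_l$ outside $S$ thus satisfy
$$\sum_l\|\mathbf b_l\|_2\le\sum_l\|\mathbf b_l\|_1\le D\epsilon_m,$$
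and at most $2D$ of them are nonzero. By (6) and the concavity of $h$ on $[0,\infty)$,
$$T_m\le-Ku_m+\sum_lh\big(\beta e^{u_m}\|\mathbf b_l\|_2\big)\le-Ku_m+2D\,h\big(\beta\epsilon_me^{u_m}/2\big).\tag{10}$$
Lemma 3 now gives (9).

Summing over the outputs,

$$K\log J_K(\mathbf G)\le\tfrac12\log\det\mathbf R_{S(\mathbf d)}-(K-D\tau)\sum_mu_m.\tag{11}$$

*Step 4: Reachable delays.* Suppose that $r$ leaders have an unreachable dominant tap, so that $r=0$ for a full channel. Each of them has $\epsilon_m\ge\eta$, and hence $u_m\ge\eta(1-\eta)$. Replace their delays by reachable ones to obtain $\mathbf d'$. Then $|S(\mathbf d)\setminus S(\mathbf d')|\le rD$. Apply Lemma 2 to the standard basis vectors of $S(\mathbf d)$ and the set $S(\mathbf d')$. This gives

$$\tfrac12\log\frac{\det\mathbf R_{S(\mathbf d)}}{\det\mathbf R_{S(\mathbf d')}}\le\frac{rD}2\log\kappa\le(K_0-D\tau)\sum_mu_m.\tag{12}$$

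Define $\mathbf G^\circ$ as follows. Each leader extracts its own source, with the sign of its dominant tap. The other outputs are matched to the sources without leaders, which are equal in number. The delays are $\mathbf d'$, so $\mathbf G^\circ$ is feasible. By (11) and (12),
$$\log J_K(\mathbf G)\le\log J_K(\mathbf G^\circ)-\Big(1-\frac{K_0}K\Big)\sum_mu_m .$$

For a leader with a reachable dominant tap, $\|\mathbf g_m-\mathbf g_m^\circ\|_1=2\epsilon_m\le3u_m$. Every other output has $u_m\ge\eta\log2$, so that $\|\mathbf g_m-\mathbf g_m^\circ\|_1\le2\le3u_m/\eta$. This proves (3). The description of the global maxima follows, because there are finitely many normalized perfect separators.

*Part (b).* Near a normalized perfect separator $\mathbf G^\circ$, every output is a leader and $\mathbf d$ is the delay vector of $\mathbf G^\circ$. The bound (10) holds for every $K$. Together with $h(y)\le y$ and Lemma 3, it gives
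$$T_m\le-u_m\big(K-D\beta(1+3.1u_m)\big).$$
If $K>D\beta$, then $\sum_mT_m<0$ for every normalized $\mathbf G\ne\mathbf G^\circ$ sufficiently close to $\mathbf G^\circ$. Lemma 2 then gives $J_K(\mathbf G)<J_K(\mathbf G^\circ)$. ∎

### C. Proof of Theorem 2

*Reduction to the limiting covariance.* Let $\boldsymbol\Sigma\succ0$ be a $2\times2$ matrix. For small $c>0$, put $\nu=c\,\lambda_{\min}(\boldsymbol\Sigma)$, and choose $\mathbf A$ with
$$(1-\nu)\mathbf A\mathbf A^T=c\boldsymbol\Sigma-\tfrac\nu4\mathbf I .$$
Draw the samples $\mathbf s(k)$ independently. With probability $\nu$, let $\mathbf s(k)$ be uniform on $\{\pm\frac12\}^2$. Otherwise let $\mathbf s(k)=\mathbf A\boldsymbol\xi$, with $\boldsymbol\xi$ uniform on $\{\pm1\}^2$.

For small $c$, all samples lie in $[-\frac12,\frac12]^2$, and their covariance is $c\boldsymbol\Sigma$. Almost surely, every finite sequence of vertices occurs, so (A1) and (A2) hold for large $N$. Moreover, $\mathbf R\to c\,\mathbf I\otimes\boldsymbol\Sigma$ by the strong law of large numbers.

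When $\boldsymbol\Sigma=\operatorname{diag}(\kappa,1)$, we instead take independent symmetric sources $s_1\in\{\pm\frac12\}$ and $s_2\in\{0,\pm\frac12\}$, with $s_2\ne0$ with probability $1/\kappa$. The same conclusions hold.

In each case below, we give a matrix $\boldsymbol\Sigma$ that depends continuously on $\kappa$ and has condition number $\kappa$. We also give a feasible $\mathbf G$ that strictly exceeds all feasible perfect separators when $\mathbf R=\mathbf I\otimes\boldsymbol\Sigma$. These are finitely many strict inequalities. They persist when $\kappa$ is lowered slightly, and then for all large $N$. The sample condition number is then eventually below the original $\kappa$, so $J_K$ fails.

*A determinant formula.* Let $\mathbf R=\mathbf I\otimes\boldsymbol\Sigma$, $o_1(k)=\mathbf a^T\mathbf s(k)$ and $o_2(k)=\mathbf b^T\mathbf s(k-\delta)$, with $0\le\delta\le\min\{K,D\}$. The two output windows share $K-\delta$ time instants, and different instants are uncorrelated. Hence

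$$\det\big(\Gamma_K(\mathbf G)\mathbf R\Gamma_K(\mathbf G)^T\big)=\big(\det[\mathbf a\ \mathbf b]^2\det\boldsymbol\Sigma\big)^{K-\delta}\big(\mathbf a^T\boldsymbol\Sigma\mathbf a\cdot\mathbf b^T\boldsymbol\Sigma\mathbf b\big)^\delta.\tag{13}$$

Suppose $K\ge D$. For a perfect separator whose delays differ by $\delta$, the determinant is $(\det\boldsymbol\Sigma)^{K-\delta}(\Sigma_{11}\Sigma_{22})^\delta$, which is largest at $\delta=D$. Let $\mathbf G_\alpha$, $\alpha\ge0$, correspond to $\mathbf a=(1,0)^T$, $\mathbf b=(\alpha,1)^T$ and $\delta=D$. Then $\mathbf G_0$ is a best perfect separator, and

$$f(\alpha):=\log\frac{J_K(\mathbf G_\alpha)}{J_K(\mathbf G_0)}=\frac D{2K}\log\frac{\Sigma_{22}+2\alpha\Sigma_{12}+\alpha^2\Sigma_{11}}{\Sigma_{22}}-\log(1+\alpha).\tag{14}$$

*Part (b).* Take $\boldsymbol\Sigma=\operatorname{diag}(\kappa,1)$. If $K\le D$, the outputs $s_1(k)$ and $s_1(k-K)$ give the determinant $\kappa^{2K}$, whereas every normalized perfect separator gives $\kappa^K$. If $D<K\le0.4D\sqrt\kappa$, then
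$$f(2/\sqrt\kappa)\ge\frac{D\log5}{2K}-\frac2{\sqrt\kappa}>0,$$
because $\log5>1.6$.

*Part (a).* Failure for $K\le D$ follows from (b). For $D\le K\le D\beta$, take
$$\boldsymbol\Sigma=\begin{bmatrix}1+2\beta^2&\beta\\ \beta&1\end{bmatrix}.$$
Its condition number is $\kappa$, since $\operatorname{tr}\boldsymbol\Sigma/\sqrt{\det\boldsymbol\Sigma}=2\sqrt{1+\beta^2}=\sqrt\kappa+1/\sqrt\kappa$. By (14),
$$f(\alpha)=\Big(\frac{D\beta}K-1\Big)\alpha+\frac12\Big(\frac DK+1\Big)\alpha^2+O(\alpha^3),$$
which is positive for small $\alpha>0$.

If $K<D\beta$, the right derivative $f'(0)$ is positive. This derivative depends continuously on $\mathbf R$, so it stays positive in the reduction above. Hence $\mathbf G_0$ is not a local maximum.

*Part (c).* Let $M=1$, $L=P$, and
$$y_1(k)=s_1(k),\qquad y_2(k)=s_2(k),\qquad y_3(k)=\eta s_1(k-D)+(1-\eta)s_2(k-D).$$
Only the taps $(1,0)$ and $(2,0)$ are reachable, and the margin is $\eta$. Take $\Sigma_{11}=\Sigma_{22}=1$ and $\Sigma_{12}=(\kappa-1)/(\kappa+1)$, so that $\det\boldsymbol\Sigma=1/(1+\beta^2)$.

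Every feasible normalized perfect separator has the determinant $(\det\boldsymbol\Sigma)^K$. The outputs $(y_1,y_3)$ are normalized, and $\mathbf b=(\eta,1-\eta)^T$ satisfies $\mathbf b^T\boldsymbol\Sigma\mathbf b\ge(1-\eta)^2$. By (13), the ratio of their determinant to $(\det\boldsymbol\Sigma)^K$ is at least
$$(1-\eta)^{2K}(1+\beta^2)^D\ge\exp\Big(D\log(1+\beta^2)-\frac{2K\eta}{1-\eta}\Big)>1.\qquad∎$$

### D. Proof of Corollary 1

Theorems 1(a) and 2(a) give (4).

The function $1+3\log_2\kappa-\beta=1+\frac6{\log2}h(\beta)-\beta$ is concave in $\beta$. Its maximum, at $\sqrt{1+\beta^2}=6/\log2$, is less than 18, and it is negative for $\kappa\ge10^4$. Also, $\min(2\beta,60/\beta)<11$. These facts prove the statements following (2), and they show that $\tau-\beta=O(1/\sqrt\kappa)$. If $\kappa\ge(120P)^2$, then $\beta\ge60D$, and so $D\tau\le D\beta+1$.

For general channels, Theorem 1(a) gives the upper bound, since $\eta(1-\eta)$ is increasing on $(0,\frac12]$ and is at least $\eta/2$. Theorem 2(a) and (c) give
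$$K^\star(P,\kappa,\eta)\ge D\max\Big\{1,\ \beta,\ \frac{\log(1+\beta^2)}{4\eta}\Big\}.$$
For $\kappa\ge2$, the ratios $\beta/\sqrt\kappa$ and $\log(1+\beta^2)/\log\kappa$ are bounded below by positive constants. ∎

### E. Proof of Corollary 2

Since the two parts of each source have equal ranges, normalizing the ranges preserves the complex structure. The two real rows of a complex output then have entries of the same moduli, with the real and imaginary parts of each source interchanged. So either both rows are diffuse, or their dominant taps are the two parts of one source at the same lag. Also, the two parts of a tap are either both reachable or both unreachable.

In Appendix B, we can therefore choose the leaders in pairs that come from one complex output. We give the two parts of each source equal delays, in both $\mathbf d$ and $\mathbf d'$, and we match the remaining outputs and sources in pairs. The resulting $\mathbf G^\circ$ represents a feasible complex separator with nonzero taps in $\{\pm1,\pm i\}$. All the estimates are unchanged. ∎

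### F. Proof of Theorem 3

Assumption (A2) implies (A1). Take $\mathbf G$ normalized, so that all output ranges equal 1. Each entry of $\tilde{\mathbf o}_K$ lies in $[-\frac12,\frac12]$, so its weighted variance is at most $\frac14$. Hadamard's inequality gives $\det\hat{\mathbf R}^{\mathbf w}_{\tilde{\mathbf o}_K}\le4^{-pK}$, and hence $J_K^{\mathrm{rw}}\le2^{-p}$. A perfect separator attains this bound when $\mathbf w$ is uniform on one occurrence of each vertex in (A2).

Conversely, suppose that $\mathbf G$ and $\mathbf w$ attain the bound. Then the entries of $\tilde{\mathbf o}_K$ are uncorrelated under $\mathbf w$, have zero mean, and equal $\pm\frac12$ at every sample of positive weight. Let $\mathbf x$ be the stacked source vector at such a sample, and let $\boldsymbol\gamma$ be a row of $\Gamma_K(\mathbf G)$. The equality $|\boldsymbol\gamma^T\mathbf x|=\frac12$ forces
$$x_c=\operatorname{sign}(\gamma_c)\,\boldsymbol\gamma^T\mathbf x\qquad\text{whenever }\gamma_c\ne0 .$$
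Two rows with a nonzero entry in the same column would therefore give perfectly correlated outputs. So the rows of $\Gamma_K(\mathbf G)$ have disjoint supports.

Suppose that $\mathbf G$ had two distinct nonzero entries $g_m(j,t)$ and $g_{m'}(j,t')$ on the same source. Since $|t-t'|\le D<K$, there are shifts $0\le l,l'<K$ with $t+l=t'+l'$. The distinct rows $\boldsymbol\gamma_{m,l}$ and $\boldsymbol\gamma_{m',l'}$ would then share a column, which is impossible.

Each of the $p$ sources thus carries at most one nonzero entry of $\mathbf G$, while each of the $p$ rows has at least one. Hence $\mathbf G$ is a perfect separator. ∎
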